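# When Is the Doubly Robust Rate Optimal? Conditional Independence Testing in Hierarchical Composition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust tests of conditional independence attain the parametric rate when the product of two nuisance errors is $o(n^{-1/2})$. Neural networks are used to meet this condition because they adapt to compositional structure. This article asks what is actually attainable under that structure. We assume that the conditional means of bounded kernel features of $X$ and $Y$ given $Z$ lie in one hierarchical composition class. Its components have smoothness $\beta\ge1$ and $t$ arguments, with $(\beta,t)$ in a finite set $\mathcal P$. Regression over this class is governed by $\gamma=\max_{\mathcal P}t/\beta$, and the product condition requires $\gamma<2$. We show that testing is governed by a second exponent,
$$\Gamma=\max_{(\beta,t)\in\mathcal P}\frac{\gamma+\max(\gamma,t)}{\beta}.$$
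If $\Gamma<4$, an explicit but computationally expensive statistic is asymptotically equivalent to the oracle kernel statistic, for every covariate distribution. Our lower bounds require depth at least four, a multivariate component, enough covariates and mild kernel conditions. Under these conditions the parametric rate is unattainable if $\Gamma>4$. Up to logarithms, the minimax separation rate is $n^{-1/2}+n^{-4/(4+\Gamma)}$ for i.i.d. data whenever $2\gamma\le4+\Gamma$. For worst-case fixed designs it is $n^{-1/2}+n^{-4/(4+\Gamma)}+n^{-2/\gamma}$, for all $\mathcal P$. When $\gamma>2$, the product rate is optimal up to logarithms if and only if $\mathcal P$ allows a component that is merely Lipschitz.

*Keywords:* Conditional Independence Test; Double Robustness; Expected Conditional Covariance; Hierarchical Composition; Maximum Mean Discrepancy; Minimax Rate.

## 1 Introduction

Consider testing $H_0:X\perp\!\!\!\perp Y\mid Z$ from $n$ independent observations. Without restrictions on the distribution, no valid test of conditional independence (CI) has nontrivial power when $Z$ is continuous (Shah and Peters, 2020). Zhang, Huang, Yang and Shao (2024), henceforth ZHYS, proposed a kernel test built from two generative neural networks, one for $X\mid Z$ and one for $Y\mid Z$. Their test behaves like an oracle test if the two errors $n^{-\alpha_1}$ and $n^{-\alpha_2}$ satisfy $\alpha_1+\alpha_2>1/2$.

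The case for neural networks is that they can exploit smoothness and hidden low-dimensional structure, and so may meet this condition when $Z$ has many coordinates. The standard formal model for such structure is hierarchical composition. Suppose that the conditional distributions really are compositional. Is the product condition then a limit of the problem, or only of the method?

### 1.1 Related literature

Neural networks attain the regression rate $n^{-1/(2+\gamma)}$ over composition classes, up to logarithms (Schmidt-Hieber, 2020; Kohler and Langer, 2021). This rate cannot be improved, since the class contains a Hölder ball with $t/\beta=\gamma$ (Stone, 1982). The product of two such errors is $n^{-2/(2+\gamma)}$, which we call the *product rate*. It is $o(n^{-1/2})$ exactly when $\gamma<2$. Product conditions also underlie double machine learning (Chernozhukov et al., 2018) and the CI tests of Shah and Peters (2020), Shi et al. (2021) and Xie et al. (2027).

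Two existing theories suggest opposite answers to our question. For a single Hölder class, higher-order corrections beat the product rate. The expected conditional covariance is root-$n$ estimable when $t/\beta<4$, and not when $t/\beta>4$ (Robins et al., 2008, 2009; Liu et al., 2017). On the other hand, the product rate is optimal when nothing is known beyond the errors of the fitted functions (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024).

Recent work refines the second theory for the partially linear model by separating a learner's approximation error from its stochastic error (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). These results concern the worst problem with given error budgets. The structure-aware lower bound of Gu (2026), for example, uses a sparse linear class. To our knowledge, the threshold for composition classes themselves has not been determined.

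Our proofs build on several known ideas:

- Laurent and Massart (2000) estimate quadratic functionals by searching over linear spaces.
- Baraud and Birgé (2014) approximate composite functions by discretizing the inner function and treating the outer one linearly.
- Removing the diagonal of a quadratic form is a standard remedy for heteroscedasticity; see Kline, Saggio and Sølvsten (2020).
- Our lower bounds use the chi-square method of Ingster and Suslina (2003) and random confounding as in Robins et al. (2009). The fixed-design term follows the idea of Wang et al. (2008).

### 1.2 Our contributions

We show that the root-$n$ threshold is $\Gamma=4$. The upper bound holds at every depth and for every covariate distribution. The lower bound needs depth at least four and the other conditions of Assumption 3. The exponent satisfies
$$\gamma<\Gamma\le2\gamma,\qquad\text{and}\qquad\Gamma=2\gamma\iff\beta=1\text{ for some }(\beta,t)\in\mathcal P.\tag{1}$$
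Hence the Hölder threshold $\gamma=4$ never survives composition. The product threshold $\gamma=2$ is the correct one exactly when Lipschitz components are allowed.

For example, let all components be twice differentiable functions of $t$ variables, so that $\gamma=t/2$ and $\Gamma=3t/4$.

- The product condition can hold uniformly only for $t\le3$.
- Root-$n$ testing is possible for $t\le5$.
- It is impossible for $t=6$ and $t=7$, although it is possible for a single such component.
- If univariate Lipschitz components are also allowed, the regression rate at $t=5$ is unchanged, but root-$n$ testing becomes impossible.

Thus the accuracy with which the nuisance functions can be learned does not determine the difficulty of testing. Composition can multiply two independent random patterns, with $k$ and $h$ degrees of freedom. Detecting their product costs $\sqrt{kh}$, whereas estimating it costs $k+h$. We prove that no composition does worse than the largest such product. We then construct quadratic forms that pay this price under arbitrary heteroscedasticity and design.

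### 1.3 Organization and notations

Section 2 introduces the model and the test statistic. Section 3 gives the upper and lower bounds, and Section 4 concludes. All proofs are in the Appendix.

We assume $Z\in[-1,1]^{d_Z}$ and $n\ge\max(3,d_Z)$. The symbol $a\lesssim b$ **hides logarithms**: it means $a\le C(\log n)^Cb$. Here $C$ depends only on the class parameters $(\mathcal P,\ell,L)$ and on the masses of the measures in Assumption 1. The symbol $\asymp$ hides only constants. For symmetric matrices, $\preceq$ is the positive semidefinite order and $\operatorname{diag}(R)$ is the diagonal part of $R$. The operator and Frobenius norms are $\|R\|$ and $\|R\|_F$.

## 2 CI Testing Under Compositional Structure

### 2.1 Population-level measure and model

**Assumption 1.** The kernel for $X$ has the form $\mathcal K_X(x,x')=\int u(x)u(x')\,\nu_X(du)$. Here $\nu_X$ is a finite measure on a Euclidean index set, and the features $u$ are jointly measurable and bounded by one. The kernels $\mathcal K_Y$ and $\mathcal K_Z$ have the same form, with features $v$ and $w$ and measures $\nu_Y$ and $\nu_Z$.

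By Bochner's theorem, this covers Gaussian and Laplacian kernels. Put $\nu=\nu_X\otimes\nu_Y\otimes\nu_Z$, let $\|\cdot\|_\nu$ be the norm of $L_2(\nu)$, and define
$$\psi(u,v,w)=\mathbb E\big[w(Z)\operatorname{Cov}\{u(X),v(Y)\mid Z\}\big],\qquad\Delta(P)=\|\psi\|_\nu .$$
Substituting the features into Lemma 3 of ZHYS shows that $\Delta^2$ is their measure MMDCI. It vanishes under $H_0$, and for Gaussian or Laplacian kernels it vanishes only under $H_0$.

For $\beta\ge1$ and $L\ge1$, let $C_t^\beta(L)$ be the set of $g:[-1,1]^t\to[-1,1]$ with the following two properties. All partial derivatives of order less than $\beta$ are bounded by $L$. Those of order $r=\lceil\beta\rceil-1$ are $(\beta-r)$-Hölder with constant $L$, with respect to the maximum norm.

**Definition 1.** Fix a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$. Let $\mathcal F_0$ consist of the coordinate functions of $z$, and let
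$$\mathcal F_\ell=\big\{g(f^1,\dots,f^t):\ (\beta,t)\in\mathcal P,\ g\in C_t^\beta(L),\ f^1,\dots,f^t\in\mathcal F_{\ell-1}\big\}.$$

This is the model of Kohler and Langer (2021), normalized to cubes. Every affine map whose coefficients, including the intercept, have absolute sum at most one is an admissible component. In particular, $\mathcal F_{\ell-1}\subset\mathcal F_\ell$.

**Assumption 2.** For all features $u$ and $v$, the functions $\mu_u(z)=\mathbb E[u(X)\mid Z=z]$ and $\mu_v(z)=\mathbb E[v(Y)\mid Z=z]$ belong to $\mathcal F_\ell$.

Let $\mathcal M$ be the set of distributions satisfying Assumption 2. It places no restriction on the law of $Z$ or on the conditional dependence between $X$ and $Y$.

**Remark 1.** The condition on $X$ holds if $X\in\{-1,1\}$ and $\mathbb E[X\mid Z=\cdot\,]\in\mathcal F_{\ell-1}$. For large $L$, it also holds for generators $X=\Phi(f(Z)+\eta)$ with $f\in\mathcal F_{\ell-1}$, independent Gaussian noise $\eta$ and any measurable $\Phi$. In that case $\mu_u=g_u\circ f$, and each derivative of $g_u$ is bounded uniformly in $u$.

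To verify (1), note that the term indexed by $(\beta,t)$ in the definition of $\Gamma$ is at most $\gamma/\beta+\gamma$. It equals $2\gamma$ if $\beta=1$, because then $t\le\gamma$. At a pair attaining $\gamma$, it exceeds $\gamma$.

### 2.2 A multiscale characterization

Define
$$r_n=n^{-4/(4+\Gamma)}+n^{-2/\gamma}.$$
Let $\delta=2^{-J}$, where $J$ is the largest integer with $2^{-J}\ge\max\{n^{-2/(4+\Gamma)},n^{-1/\gamma}\}$. Then
$$J\lesssim1,\qquad\delta^2\le4r_n,\qquad\delta^{-\gamma}\le n,\qquad\delta^{-\Gamma/2}\le n\delta^2.\tag{2}$$

**Definition 2.** A *block* with parameters $(A,k,h)$ is a finite set $\mathcal B$ of functions of $z$, containing zero, such that:

1. $\|f\|_\infty\lesssim A$ for all $f\in\mathcal B$, and $\log|\mathcal B|\lesssim k$;
2. $\mathcal B$ is covered by a family $\mathcal V$ of linear spaces, each of dimension $\lesssim k$, with $\log|\mathcal V|\lesssim h$;
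3. $\delta\le A\le1$, $\ 1\le h\le k\le A^{-\gamma}$, and $kh\le A^{-\Gamma}$.

The parameter $k$ counts degrees of freedom that enter linearly, and $h$ counts those that must be searched over. The next lemma is the main structural result.

**Lemma 1.** There are blocks $\mathcal B_1,\dots,\mathcal B_Q$ with $Q\lesssim1$ such that every $f\in\mathcal F_\ell$ satisfies $\|f-\sum_\tau f_\tau\|_\infty\lesssim\delta$ for some $f_\tau\in\mathcal B_\tau$.

### 2.3 Sample conditional independence test statistic

We first estimate the total squared noise in a regression. Fix $z_1,\dots,z_n$ and identify functions with their vectors of values. Take $Q\lesssim1$ blocks, ordered so that $k_1\ge\dots\ge k_Q$.

For each $\mathbf V=(V_1,\dots,V_Q)\in\prod_\tau\mathcal V_\tau$, start from $M_0=I_n$ and define
$$R_\tau=M_{\tau-1}^{1/2}\,\Pi_\tau\,M_{\tau-1}^{1/2},\qquad M_\tau=M_{\tau-1}-R_\tau+\operatorname{diag}(R_\tau).\tag{3}$$
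Here $\Pi_\tau$ is the orthogonal projection onto $M_{\tau-1}^{1/2}V_\tau$. Each step regresses out one space and then restores the unit diagonal. Write $M_{\mathbf V}=M_Q$ and
$$S(y)=\min_{\mathbf V}\ y^\top M_{\mathbf V}\,y .$$

**Lemma 2.** Let $y=f+e$, where $\|f-\sum_\tau f_\tau\|_\infty\lesssim\delta$ for some $f_\tau\in\mathcal B_\tau$. Suppose the $e_i$ are independent, have mean zero and satisfy $|e_i|\le4$. Then
$$\mathbb E\big(S(y)-\|e\|_2^2\big)^2\lesssim(nr_n)^2 .$$

For a feature $w$, let $S_w$ be this statistic at the design $Z_1,\dots,Z_n$. It is built from the blocks of Lemma 1 together with their multiples $w\mathcal B_\tau$ and $-\mathcal B_\tau$. Put $y^\pm_i=w(Z_i)u(X_i)\pm v(Y_i)$. Our test statistic is
$$\widehat T=\|\widehat\psi\|_\nu^2,\qquad\widehat\psi(u,v,w)=\frac{S_w(y^+)-S_w(y^-)}{4n}.$$
It uses $(\mathcal P,\ell,L)$, but neither the composition graph nor the law of $Z$.

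Its oracle counterpart is $T^\circ=\|\psi^\circ\|_\nu^2$, where
$$\psi^\circ=\frac1n\sum_{i=1}^nW_i,\qquad W_i(u,v,w)=w(Z_i)\{u(X_i)-\mu_u(Z_i)\}\{v(Y_i)-\mu_v(Z_i)\}.$$
This is the V-statistic version of the doubly robust oracle statistic of ZHYS.

### 2.4 Size calibration via wild bootstrap

Let $\widehat\mu_u$ and $\widehat\mu_v$ be $[-1,1]$-valued fits such that
$$\int\mathbb E\Big[\frac1n\sum_i\{\widehat\mu_u(Z_i)-\mu_u(Z_i)\}^2\Big]\nu_X(du)\to0,\tag{4}$$
and likewise for $v$. No rate is required. One may use consistent conditional generators, or least squares over a slowly refining net of $\mathcal F_\ell$.

Define $\widehat W_i$ by inserting these fits into $W_i$, and let $\zeta_i$ be independent standard normal multipliers. We reject $H_0$ when $\widehat T$ exceeds the conditional $1-\alpha$ quantile of $\|n^{-1}\sum_i\zeta_i\widehat W_i\|_\nu^2$. The *oracle test* does the same with $T^\circ$ and $W_i$.

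## 3 Theoretical Properties

### 3.1 Oracle approximation and bootstrap consistency

**Theorem 1.** Under Assumptions 1 and 2, uniformly over $\mathcal M$ and over the values of the covariates,
$$\mathbb E\big[\|\widehat\psi-\psi^\circ\|_\nu^2\ \big|\ Z_1,\dots,Z_n\big]\lesssim r_n^2 .$$
In particular, if $\Gamma<4$, then $\sqrt n\,\|\widehat\psi-\psi^\circ\|_\nu\to0$ in probability, uniformly over $\mathcal M$.

The bound does not depend on $d_Z$, provided $d_Z\le n$. From now on $d_Z$ is fixed.

**Theorem 2.** Suppose Assumption 1 holds and $\Gamma<4$. Let $P\in\mathcal M$ satisfy $H_0$, (4) and $\mathbb E\|W_1\|_\nu^2>0$. Then the bootstrap test has asymptotic size $\alpha$ at $P$. Under $P$, and under every sequence of alternatives contiguous to $P$, it agrees with the oracle test with probability tending to one.

Thus oracle size and local power are available when $\gamma\ge2$ and $\Gamma<4$, a range in which the product condition cannot hold uniformly.

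### 3.2 Lower bounds and the detection boundary

**Assumption 3.**

(a) We have $\ell\ge4$, $\ t^*=\max_{(\beta,t)\in\mathcal P}t\ge2$, and $d_Z\ge2t^*$.

(b) The kernel $\mathcal K_Z$ is bounded below by a positive constant on the cube. There are points $x_\pm$ and $y_\pm$ with $\mathcal K_X(x_+,\cdot)\ne\mathcal K_X(x_-,\cdot)$ and $\mathcal K_Y(y_+,\cdot)\ne\mathcal K_Y(y_-,\cdot)$.

Part (b) holds for Gaussian and Laplacian kernels. A test has *level $\alpha$* if its rejection probability is at most $\alpha$ at every null distribution in $\mathcal M$.

**Theorem 3.** Suppose Assumptions 1 and 3 hold. For every $\epsilon_0>0$ there is $c>0$ with the following property. For each $n$, there is $P_1\in\mathcal M$ with
$$\Delta(P_1)\ge c\,\big(n^{-1/2}+n^{-4/(4+\Gamma)}\big)$$
at which every level $\alpha$ test has power at most $\alpha+\epsilon_0$. This remains true if $X$ and $Y$ are known to be binary and $Z$ is known to be uniform.

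Fix $\alpha\in(0,1/2)$. Let $\rho_n$ be the infimum of those $\rho$ for which some level $\alpha$ test has power at least $1-\alpha$ at every $P\in\mathcal M$ with $\Delta(P)\ge\rho$.

For deterministic covariates $z_1,\dots,z_n$, define the same radius with the law of $Z$ replaced by their empirical distribution. Let $\rho_n^{\rm fix}$ be the supremum of this radius over all designs.

**Theorem 4.** Under Assumptions 1 and 3, there are $c,C>0$ such that, for all large $n$,
$$c\,\big(n^{-1/2}+n^{-4/(4+\Gamma)}\big)\le\rho_n\le C\big\{n^{-1/2}+(\log n)^Cr_n\big\},$$
$$c\,\big(n^{-1/2}+r_n\big)\le\rho_n^{\rm fix}\le C\big\{n^{-1/2}+(\log n)^Cr_n\big\}.$$
The upper bounds do not need Assumption 3.

**Corollary 1.** Under Assumptions 1 and 3:

1. If $\Gamma<4$, then $\rho_n\asymp n^{-1/2}$. If $\Gamma>4$, then $\sqrt n\,\rho_n$ diverges polynomially.
2. If $2\gamma\le4+\Gamma$, then $\rho_n$ equals $n^{-1/2}+n^{-4/(4+\Gamma)}$ up to logarithmic factors.
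3. Let $\gamma>2$. If $\mathcal P$ contains a pair with $\beta=1$, then $\rho_n$ equals the product rate $n^{-2/(2+\gamma)}$ up to logarithmic factors. Otherwise $\rho_n$ is polynomially smaller than the product rate.

**Remark 2.** Let $X,Y\in[-1,1]$, and take the single features $u(x)=x$, $v(y)=y$ and $w\equiv1$. Then $\psi=\mathbb E\operatorname{Cov}(X,Y\mid Z)$. Theorem 1 bounds the error of $\widehat\psi$ as an estimator, and any estimator yields a test. So the bounds of Theorem 4 also hold for the minimax root mean squared error of estimating the expected conditional covariance. When $\Gamma<4$, the estimator is asymptotically linear with the usual influence function $W_1-\psi$.

## 4 Conclusion

For the composition classes of Assumption 3, root-$n$ CI testing is possible when $\Gamma<4$ and impossible when $\Gamma>4$. With Lipschitz components, no higher-order correction can improve polynomially on the product rate. If all components are smoother, a polynomial improvement is possible whenever $\gamma>2$.

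Several questions remain open.

- Our statistic searches over exponentially many spaces. We do not claim an efficient algorithm.
- For i.i.d. covariates with $2\gamma>4+\Gamma$, the two bounds on $\rho_n$ do not match, although both are slower than $n^{-1/2}$.
- Logarithmic factors are undetermined when $\Gamma\ge4$.
- We have not found the sharp rate for depths two and three, for components with $\beta<1$, or for different classes for $X$ and $Y$.

## Appendix

### A. Proof of Lemma 1

We use induction on $\ell$, and the implied constants may grow with $\ell$. For $\ell=0$, take the single block $\{0,z_1,\dots,z_{d_Z}\}$ with parameters $(1,1,1)$.

Suppose the claim holds at depth $\ell-1$, with blocks $\mathcal B_\tau$ and parameters $(A_\tau,k_\tau,h_\tau)$. The set $\mathcal P$ is finite and every block contains zero. It therefore suffices to treat one outer pair $(\beta,t)$ and then join the resulting lists of blocks.

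Let $f=g(\mathbf f)$, where $\mathbf f=(f^1,\dots,f^t)$. Let $\tilde f^i=\sum_\tau f^i_\tau$ be the approximation of $f^i$ given by the induction hypothesis, and put $\tilde{\mathbf f}=(\tilde f^1,\dots,\tilde f^t)$.

**Step 1: a telescoping expansion.** For $0\le j\le J$, write $b=2^{-j}$ and
$$p_j^i=\sum_{\tau:\,A_\tau\ge b}f^i_\tau .$$
The vector $p_j=(p_j^1,\dots,p_j^t)$ satisfies $\|p_j-\mathbf f\|_\infty\lesssim b$. As $f$ varies, $p_j$ ranges over a set of log-cardinality $\lesssim b^{-\gamma}$.

Let $c_j(z)$ be the point of $b\mathbb Z^t\cap[-1,1]^t$ nearest to $p_j(z)$, with a fixed rule for ties. Since $\mathbf f$ takes values in the cube, $c_j$ is within distance $\lesssim b$ of each of $\mathbf f$, $\tilde{\mathbf f}$, $p_j$ and $c_{j-1}$.

Let $\mathsf T_cg$ be the Taylor polynomial of $g$ at $c$ of degree $\lceil\beta\rceil-1$. Put
$$F_j(z)=(\mathsf T_{c_j(z)}g)\big(\tilde{\mathbf f}(z)\big),\qquad F_{-1}=0.$$
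Because $g$ is Lipschitz, $\|F_J-f\|_\infty\lesssim\delta$. Expanding both polynomials about $c_j$ gives, with multi-indices $\sigma$,
$$F_j-F_{j-1}=\sum_{|\sigma|<\beta}\theta_{j\sigma}(c_j,c_{j-1})\,(\tilde{\mathbf f}-c_j)^\sigma,\qquad\theta_{j\sigma}(c,c')=\frac{\partial^\sigma g(c)-\partial^\sigma\mathsf T_{c'}g(c)}{\sigma!}.\tag{5}$$
For $j=0$, the terms involving $c'$ are omitted.

Only grid pairs with $\|c-c'\|_\infty\lesssim b$ can occur, and there are $\lesssim b^{-t}$ such pairs. On them, Taylor's theorem gives $|\theta_{j\sigma}|\lesssim b^{\beta-|\sigma|}$.

Round each entry of this table toward zero to a multiple of $\delta$. This changes $\sum_j(F_j-F_{j-1})$ by $\lesssim\delta$. The rounded table lies in a linear space of dimension $\lesssim b^{-t}$, and it ranges over a set of log-cardinality $\lesssim b^{-t}$.

**Step 2: multiplying out.** In (5), substitute
$$\tilde f^i-c_j^i=(p_j^i-c_j^i)+\sum_{\tau:\,A_\tau<b}f_\tau^i .$$
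This writes $f$, up to an error $\lesssim\delta$, as a sum of $\lesssim1$ products
$$\theta_{j\sigma}(c_j,c_{j-1})\cdot o\cdot f^{i_1}_{\tau_1}\cdots f^{i_m}_{\tau_m},\qquad A_{\tau_1}\le\dots\le A_{\tau_m}<b.\tag{6}$$
Here $0\le m\le|\sigma|$, and $o$ is a product of $|\sigma|-m$ coordinates of $p_j-c_j$. The list of index patterns in (6) does not depend on $f$.

The supremum norm of (6) is $\lesssim A$, where
$$A=b^\beta\prod_{q=1}^m(A_{\tau_q}/b).$$
Discard all patterns with $A<\delta$, at a total cost $\lesssim\delta$. For each remaining pattern, collect the functions (6) as $f$ varies, and add zero. We show that this set is a block.

**Step 3: counting.** Put $a_1=A_{\tau_1}$ and $a_2=A_{\tau_2}$, with the value $b$ if the corresponding factor is absent. Define
$$E_0=b^{-t},\qquad E_1=a_1^{-\gamma},\qquad E_2=a_2^{-\gamma},$$
so that $E_1\ge E_2\ge b^{-\gamma}$. The product (6) is determined by three pieces of information:

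- the table, whose log-cardinality is $\lesssim E_0$;
- the first factor $f^{i_1}_{\tau_1}$, whose log-cardinality is $\lesssim k_{\tau_1}\le E_1$;
- the pair $(p_j,p_{j-1})$ and all other factors, whose joint log-cardinality is $\lesssim E_2$.

If $m=0$, we read the first factor as the constant one and set $k_{\tau_1}=h_{\tau_1}=1$.

We have $A\le b^\beta(a_1/b)(a_2/b)$. Since $\beta\ge1$ and $t\le\beta\gamma$, it follows that
$$A\le a_1,\qquad\max(E_0,E_1)\le A^{-\gamma}.\tag{7}$$
Since $\beta\Gamma\ge\gamma+\max(\gamma,t)$ and $\Gamma\ge\gamma$, we also have
$$E_1\max(E_0,E_2)\le b^{-\gamma-\max(\gamma,t)}(a_1/b)^{-\gamma}(a_2/b)^{-\gamma}\le A^{-\Gamma}.\tag{8}$$

*Case $E_0\ge E_1$.* Fix everything except the table. Then (6) lies in a linear space of dimension $\lesssim E_0$. The logarithm of the number of these spaces is $\lesssim E_1$. Take $(k,h)=(E_0,E_1)$. All requirements of Definition 2 follow from (7) and (8).

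*Case $E_0<E_1$.* Fix everything except the first factor, and fix a space in $\mathcal V_{\tau_1}$ containing that factor. Then (6) lies in a linear space of dimension $\lesssim k_{\tau_1}$. Take
$$h=\max(h_{\tau_1},E_0,E_2),\qquad k=\max(k_{\tau_1},h).$$
The logarithm of the number of spaces is $\lesssim h$, and the log-cardinality of the set is $\lesssim k$. Moreover, $h\le k\le E_1\le A^{-\gamma}$.

If $h=h_{\tau_1}$, then $kh=k_{\tau_1}h_{\tau_1}\le a_1^{-\Gamma}\le A^{-\Gamma}$ by the induction hypothesis and (7). Otherwise $kh\le E_1\max(E_0,E_2)\le A^{-\Gamma}$ by (8). This completes the induction. $\square$

### B. Proof of Lemma 2

**Step 1: the matrices.** Suppose $M_{\tau-1}$ is positive semidefinite with unit diagonal. Then $0\preceq R_\tau\preceq M_{\tau-1}$, and hence $0\preceq\operatorname{diag}(R_\tau)\preceq I_n$. By induction in (3), every $M_\tau$ is positive semidefinite, has unit diagonal, and satisfies $\|M_\tau\|\le\tau+1$.

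Since $R_\tau$ has rank $\lesssim k_\tau$ and $Q\lesssim1$,
$$\|R_\tau\|\lesssim1,\qquad\operatorname{tr}R_\tau\lesssim k_\tau,\qquad\|R_\tau\|_F^2\lesssim k_\tau.\tag{9}$$

**Step 2: bias at the correct spaces.** Choose $\mathbf V^*$ with $f_\tau\in V^*_\tau$ for every $\tau$. By construction, $(M_{\tau-1}-R_\tau)f_\tau=0$. Iterating (3) gives
$$M_{\mathbf V^*}\preceq M_{\tau-1}-R_\tau+\sum_{\tau'\ge\tau}\operatorname{diag}(R_{\tau'}).$$
The $k_\tau$ are nonincreasing, so (9) and Definition 2 yield
$$f_\tau^\top M_{\mathbf V^*}f_\tau\le\|f_\tau\|_\infty^2\sum_{\tau'\ge\tau}\operatorname{tr}R_{\tau'}\lesssim A_\tau^2k_\tau\le A_\tau^{2-\gamma}\le1+\delta^{2-\gamma}.$$
The remainder $f-\sum_\tau f_\tau$ contributes $\lesssim n\delta^2$. The triangle inequality for the seminorm defined by $M_{\mathbf V^*}$, together with (2), gives
$$f^\top M_{\mathbf V^*}f\lesssim n\delta^2.\tag{10}$$

**Step 3: uniform control of the noise.** We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) in the following form. If the $e_i$ are independent, centered and bounded by $4$, and $B$ has zero diagonal, then
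$$\Pr\big\{|e^\top Be|>C\big(\|B\|_F\sqrt x+\|B\|x\big)\big\}\le2\exp(-x)\qquad\text{for all }x\ge0 .$$

By (3), $I_n-M_{\mathbf V}=\sum_\tau B_\tau$, where $B_\tau=R_\tau-\operatorname{diag}(R_\tau)$. The matrix $B_\tau$ depends only on $V_1,\dots,V_\tau$. It therefore takes at most $\exp(\lambda_\tau)$ values, where
$$\lambda_\tau=1+\sum_{\tau'\le\tau}\log|\mathcal V_{\tau'}|.$$
For $\tau'\le\tau$, the ordering gives $k_\tau h_{\tau'}\le k_{\tau'}h_{\tau'}\le\delta^{-\Gamma}$. Also $h_{\tau'}\le(k_{\tau'}h_{\tau'})^{1/2}\le\delta^{-\Gamma/2}$. Hence
$$k_\tau\lambda_\tau\lesssim\delta^{-\Gamma},\qquad\lambda_\tau\lesssim\delta^{-\Gamma/2}.$$
Apply the inequality at $\lambda_\tau+x$, and use (9) and a union bound. With probability at least $1-2Q\exp(-x)$,
$$\max_{\mathbf V}\big|e^\top M_{\mathbf V}e-\|e\|_2^2\big|\lesssim\delta^{-\Gamma/2}(1+x).\tag{11}$$

For the linear term, note that $\|M_{\mathbf V}f\|_2^2\le(Q+1)f^\top M_{\mathbf V}f$. By Hoeffding's inequality, with probability at least $1-2\exp(-x)$, every $\mathbf V$ satisfies
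$$2|f^\top M_{\mathbf V}e|\le C\|M_{\mathbf V}f\|_2\sqrt{\lambda_Q+x}\le f^\top M_{\mathbf V}f+C'(Q+1)(\lambda_Q+x).\tag{12}$$

**Step 4: conclusion.** On the events (11) and (12), every $\mathbf V$ satisfies
$$-D(1+x)\le y^\top M_{\mathbf V}y-\|e\|_2^2\le2f^\top M_{\mathbf V}f+D(1+x),$$
where $D\lesssim\delta^{-\Gamma/2}\le n\delta^2$. Use the left inequality at the minimizing $\mathbf V$, and the right inequality at $\mathbf V^*$ together with (10). This gives
$$\big|S(y)-\|e\|_2^2\big|\lesssim n\delta^2(1+x)$$
with probability at least $1-2(Q+1)\exp(-x)$. Integrating the tail and using $\delta^2\le4r_n$ proves the lemma. $\square$

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Condition on the covariates and fix $(u,v,w)$. The vector $y^\pm$ has mean $w\mu_u\pm\mu_v$. By Lemma 1, this mean is approximated by the blocks used in $S_w$, since multiplication by $w$ or by $-1$ preserves Definition 2.

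The noise coordinates
$$e_i^\pm=w(Z_i)\{u(X_i)-\mu_u(Z_i)\}\pm\{v(Y_i)-\mu_v(Z_i)\}$$
are independent, centered and bounded by $4$. Moreover,
$$\|e^+\|_2^2-\|e^-\|_2^2=4n\,\psi^\circ(u,v,w).$$
Lemma 2 therefore bounds the conditional second moment of $(\widehat\psi-\psi^\circ)(u,v,w)$ by $\lesssim r_n^2$, uniformly in the features. Integrating against $\nu$ proves the bound.

If $\Gamma<4$, then $\gamma<4$ by (1), so $r_n$ is polynomially smaller than $n^{-1/2}$. $\square$

*Proof of Theorem 2.* Under $P$, the $W_i$ are i.i.d., centered and bounded in the separable Hilbert space $L_2(\nu)$. By the central limit theorem, $\sqrt n\|\psi^\circ\|_\nu$ converges in distribution to $\|G\|_\nu$, where $G$ is a nonzero centered Gaussian element. The distribution function of $\|G\|_\nu$ is continuous and strictly increasing on $(0,\infty)$.

Given the data, $n^{-1/2}\sum_i\zeta_iW_i$ is centered Gaussian. Its covariance operator converges almost surely in trace norm to that of $G$, so its norm has the same limit law. Furthermore,
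$$\mathbb E_\zeta\Big\|n^{-1/2}\sum_i\zeta_i(\widehat W_i-W_i)\Big\|_\nu^2=\frac1n\sum_i\|\widehat W_i-W_i\|_\nu^2\to0$$
in probability. This follows from (4) and the bound $|\widehat W_i-W_i|\le2|\widehat\mu_u-\mu_u|(Z_i)+2|\widehat\mu_v-\mu_v|(Z_i)$.

Thus, after scaling by $n$, both critical values converge in probability to the $1-\alpha$ quantile of $\|G\|_\nu^2$. By Theorem 1, $n(\widehat T-T^\circ)\to0$ in probability. Both tests therefore have asymptotic size $\alpha$, and they disagree with probability tending to zero. Contiguity carries the last statement over to the alternatives. $\square$

### D. Proof of Theorem 3

Identify $x_\pm$ and $y_\pm$ with $\pm1$. Every feature then has the form $u(X)=c_0+c_1X$ with $|c_0|+|c_1|\le1$, and likewise for $v$. Suppose the conditional covariance $\varrho(Z)$ of these signs is nonnegative. Then Assumption 3(b) gives
$$\Delta^2=c'\,\mathbb E\big[\varrho(Z)\varrho(Z')\mathcal K_Z(Z,Z')\big]\ge c''\{\mathbb E\varrho(Z)\}^2,\tag{13}$$
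where $Z'$ is an independent copy of $Z$ and $c',c''>0$.

For the term $n^{-1/2}$, compare the conditional probabilities $1/4$ and $(1+\varrho xy)/4$, with $\varrho$ constant. Both laws belong to $\mathcal M$. Their $n$-sample chi-square divergence is $(1+\varrho^2)^n-1$, which is small when $\varrho$ is a small multiple of $n^{-1/2}$. It remains to obtain the term $n^{-4/(4+\Gamma)}$.

**Step 1: an inner random function.** Let $(\beta_0,t_0)\in\mathcal P$ attain $\gamma$, and let $(\beta,t)\in\mathcal P$ attain $\Gamma$. Let $Z$ be uniform, and let $z'$ and $z''$ be two disjoint groups of $t^*$ coordinates. A function of fewer variables acts on the first coordinates of its group.

Fix a small constant $\kappa>0$. Let $b=1/N$ for a large integer $N$, and put $N_0=\lfloor(\kappa/b)^{1/\beta_0}\rfloor$. Partition $[-1,1]^{t_0}$ into $h=N_0^{t_0}\asymp b^{-\gamma}$ congruent cubes with centers $z_l$.

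Take a nonzero smooth function $\chi$, compactly supported in $(-1,1)^{t_0}$, with $0\le\chi\le1/4$. For signs $\eta_l$, define
$$q_\eta(z'')=b\sum_l\eta_l\,\chi\big(N_0(z''-z_l)\big).\tag{14}$$
Since $bN_0^{\beta_0}\le\kappa$, this function belongs to $C_{t_0}^{\beta_0}(1)$ for small $\kappa$.

**Step 2: multiplying two patterns by composition.**

*Case $t>\gamma$.* Partition $[-1,1]^t$ into $k=b^{-t}$ cubes of side $2b$, with centers $x_j$. Take a nonzero smooth $\phi$, supported in $[-1/2,1/2]^t$, with $|\phi|\le1$. For signs $\xi_j$, put
$$G_\xi(x)=\kappa b^\beta\sum_j\xi_j\,\phi\big((x-x_j)/b\big),$$
$$f(z)=\tfrac12\big\{G_\xi\big(z'+q_\eta(z'')\mathbf e_1\big)-G_\xi\big(z'-q_\eta(z'')\mathbf e_1\big)\big\},$$
where $\mathbf e_1$ is the first coordinate vector.

The shifts are at most $b/4$. Hence only the $j$th bump contributes when $z'$ lies in the $j$th cube. Changing the sign of $\eta_l$ changes the sign of $f$ on the $l$th cube of $z''$.

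In local coordinates $(x,y)$, the resulting profile is $\tfrac12\{\phi(x+\chi(y)\mathbf e_1)-\phi(x-\chi(y)\mathbf e_1)\}$. It is not identically zero, because a nonzero compactly supported function is not periodic.

*Case $t\le\gamma$.* Let $q_\xi(z')$ be a second function of the form (14), so that $k=h$. Put $G(x)=\kappa b^\beta\cos(x/b)$ and
$$f(z)=\tfrac12\{G(q_\xi+q_\eta)-G(q_\xi-q_\eta)\}=-\kappa b^\beta\sin(q_\xi/b)\sin(q_\eta/b).$$

In both cases we obtain
$$f(z)=\epsilon\,\xi_{j(z')}\,\eta_{l(z'')}\,s(z),\qquad\epsilon=\kappa b^\beta,\qquad kh\asymp b^{-\beta\Gamma}.\tag{15}$$
Here $j(z')$ and $l(z'')$ index the cubes containing $z'$ and $z''$. The function $s$ repeats one fixed profile on all $kh$ product cells. It satisfies $|s|\le1$, and $\mathbb Es(Z)^2$ is a positive constant independent of $b$.

We check that $c_0+c_1f\in\mathcal F_4$ whenever $|c_0|+|c_1|\le1$.

1. Level one computes the functions (14).
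2. Level two computes half of each argument of $G_\xi$ or $G$. These are averages, available because $t^*\ge2$.
3. Level three applies $x\mapsto G_\xi(2x)$ or $x\mapsto G(2x_1)$. For small $\kappa$, these belong to $C_t^\beta(1)$.
4. Level four applies $(y_1,y_2)\mapsto c_0+c_1(y_1-y_2)/2$.

**Step 3: the two hypotheses.** Define conditional probabilities for $x,y\in\{-1,1\}$ by
$$P_f(x,y\mid z)=\frac{(1+xf(z))(1+yf(z))}4,\qquad P_1(x,y\mid z)=\frac{1+xy\,\epsilon^2s(z)^2}4 .$$
By Step 2, each $P_f$ is a null distribution in $\mathcal M$. Under $P_1$ the conditional marginals do not depend on $z$, so $P_1\in\mathcal M$. By (13), $\Delta(P_1)\ge c\,\epsilon^2$.

Since $f^2=\epsilon^2s^2$, the difference of the conditional probabilities is $(x+y)f(z)/4$. Let $f'$ be another function of the form (15), with signs $\xi'$ and $\eta'$. Then
$$\int\frac{dP_f\,dP_{f'}}{dP_1}=1+\mathbb E\,\frac{2f(Z)f'(Z)}{1+\epsilon^2s(Z)^2}=1+\lambda\,\bar\xi\,\bar\eta,$$
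where $0\le\lambda\le2\epsilon^2$ is a constant and
$$\bar\xi=k^{-1}\sum_j\xi_j\xi_j',\qquad\bar\eta=h^{-1}\sum_l\eta_l\eta_l' .$$

Let $\overline P$ be the mixture of $P_f^{\otimes n}$ over independent uniform signs. If $n^2\lambda^2<kh$, then
$$1+\chi^2\big(\overline P,P_1^{\otimes n}\big)\le\mathbb E\exp(n\lambda\bar\xi\bar\eta)\le\mathbb E\exp\Big(\frac{n^2\lambda^2\bar\eta^2}{2k}\Big)\le\Big(1-\frac{n^2\lambda^2}{kh}\Big)^{-1/2}.$$
The last two steps use $\cosh x\le\exp(x^2/2)$. The last one also uses $\exp(a^2/2)=\mathbb E\exp(a\zeta)$ for standard normal $\zeta$.

By (15), $n^2\lambda^2/(kh)\le Cn^2b^{\beta(4+\Gamma)}$. Choose $N=\lceil Kn^{2/\{\beta(4+\Gamma)\}}\rceil$, with $K$ a large constant. The total variation distance between $\overline P$ and $P_1^{\otimes n}$ is then at most $\epsilon_0$, while $\epsilon^2\asymp n^{-4/(4+\Gamma)}$.

A level $\alpha$ test rejects with probability at most $\alpha$ under $\overline P$. Its power at $P_1$ is therefore at most $\alpha+\epsilon_0$. Taking whichever of the two constructions has the larger separation proves the theorem. $\square$

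### E. Proofs of Theorem 4 and Corollary 1

*Upper bounds.* Under either design, the $W_i$ are independent and bounded by $4$, and $\mathbb E\psi^\circ=\psi$. Hence $\mathbb E\|\psi^\circ-\psi\|_\nu^2\le C/n$. By Theorem 1,
$$\big(\mathbb E\|\widehat\psi-\psi\|_\nu^2\big)^{1/2}\le R_n:=C\{n^{-1/2}+(\log n)^Cr_n\}.$$
Reject when $\|\widehat\psi\|_\nu\ge R_n/\sqrt\alpha$. By Markov's inequality, this test has level $\alpha$. It has power at least $1-\alpha$ when $\Delta\ge2R_n/\sqrt\alpha$.

*Lower bounds.* The bound for $\rho_n$ is Theorem 3 with $\epsilon_0<1-2\alpha$. For fixed designs, we treat the three terms separately.

The $n^{-1/2}$ construction of Appendix D works at every design.

For the term $n^{-4/(4+\Gamma)}$, use Step 3 of Appendix D with $2\epsilon_0<1-2\alpha$. Both hypotheses there have the same covariate law. Their total variation distance is therefore the average, over designs, of the conditional distance. The conditional distance is at most $2\epsilon_0$ with probability at least $1/2$. For large $n$, we also have $n^{-1}\sum_is(Z_i)^2\ge\mathbb Es(Z)^2/2$ with probability greater than $1/2$. Fix a design with both properties and apply (13).

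For the term $n^{-2/\gamma}$, use (14) with $N_0=\lceil n^{1/t_0}\rceil$ and $b=\kappa N_0^{-\beta_0}$. Place the $n$ design points in distinct cubes, each at a maximizer of its bump. For uniform signs, the values of $f=q_\eta$ at these points are independent and equal to $\pm\epsilon$, where $\epsilon=b\max\chi\asymp n^{-1/\gamma}$.

The mixture of the null laws $P_f$ is then exactly the product law with probabilities $(1+\epsilon^2xy)/4$ at every design point. This law is an alternative in the model, and (13) gives $\Delta\ge c\,n^{-2/\gamma}$. No level $\alpha$ test has power above $\alpha$ against it. $\square$

*Proof of Corollary 1.* Part 1 follows from Theorem 4 and $\gamma<\Gamma$. Part 2 holds because $n^{-2/\gamma}\le n^{-4/(4+\Gamma)}$ exactly when $2\gamma\le4+\Gamma$.

For part 3, suppose first that some $\beta$ equals one. Then $\Gamma=2\gamma$ by (1), and part 2 applies. Otherwise $\Gamma<2\gamma$. Since $\gamma>2$, each of $n^{-1/2}$, $n^{-4/(4+\Gamma)}$ and $n^{-2/\gamma}$ is then polynomially smaller than $n^{-2/(2+\gamma)}$. $\square$
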